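# Strategic Data Sharing under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms seldom draw their data from the same distribution, and one expects the differences to affect their willingness to share. Yet in a two-firm Gaussian example of Tsoy and Konstantinov (2023), the amount of heterogeneity drops out of the collaboration criterion. We ask which data-sharing decisions heterogeneity can change when its distribution is arbitrary. With two firms, it can change none: the gains from sharing are always inversely proportional to the squared dataset sizes. With more firms, its shape is decisive. We prove a sharp Fisher information inequality showing that scalar i.i.d. log-concave heterogeneity never makes unanimous sharing easier. Other i.i.d. distributions can make it much easier, and we determine exactly how much. In a large market, homogeneous data requires nearly equal datasets, whereas suitable heterogeneity allows one firm to hold about half of all the data, and no heterogeneity allows more.

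## 1 Introduction

Firms that solve similar prediction problems can improve their models by pooling data. If they also compete, a better model is not a sufficient reason to do so, because the rivals' models improve too. Tsoy and Konstantinov (2023) formalized this trade-off in an oligopoly where learning lowers production costs. In their market, a firm consents to sharing when its own cost reduction is a large enough fraction of the total. The decision therefore depends on how the gains are divided.

Their main results concern identically distributed data. Heterogeneity appears in one example (their Appendix C.4), where two firms estimate Gaussian means that differ by normal offsets of variance $\sigma^2$. Both gains vanish as $\sigma^2$ grows, but $\sigma^2$ cancels from the collaboration criterion. This could be an accident of the normal distribution, or a sign that conclusions about homogeneous data hold in general. We therefore ask: *which data-sharing decisions can heterogeneity change?*

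**Our contributions** We keep the market and the learning task of that example, and allow any number of firms, any dimension, and any distribution of the offsets.

- For two firms, the cancellation holds for every distribution. It persists if the firms are wrong about the distribution or use a standard personalization method (Theorem 1).
- For three or more firms, it fails. Scalar i.i.d. log-concave offsets can only tilt the gains further toward small firms, and we give sharp bounds on this effect (Theorem 2).
- For general offsets, the division of the gains is constrained only by polygon inequalities (Theorem 3). This gives an exact criterion for when some heterogeneity makes sharing unanimous. Scalar i.i.d. offsets already reach its boundary (Theorem 4).
- The two-firm identity and the polygon inequalities extend to smooth parametric models with an explicit error term (Theorem 5).

## 2 Related work

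**Data sharing between competitors** The closest result to ours is the example described above. Among later works, Werner et al. (2024) design training schemes under which neither of two rivals loses revenue, and Huang et al. (2024) study two firms with heterogeneous data in a Hotelling market. Colin-Mourre et al. (2026) construct Pareto-optimal and strategyproof contracts for many firms that sample from one distribution. Tang et al. (2026) study core stability, taking the map from shared data to accuracy as given. In contrast, we ask which accuracy gains a statistical problem can produce. We are not aware of an earlier treatment of this question.

**Heterogeneity in federated learning** Donahue and Kleinberg (2021, 2023) analyze stability and fairness in mean estimation and bound the ratios of the participants' errors. Their aggregation rules are linear, so heterogeneity enters only through its variance. We study ratios of error *reductions* under optimal, generally nonlinear, rules. Minimax analyses (Chen et al., 2021) determine rates of convergence, which are too coarse to decide whether a competitor consents.

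**Statistical tools** The identity behind Lemma 1 is classical, and its linear case is the balance property of credibility theory (Bühlmann and Gisler, 2005). We also use Tweedie's formula (Efron, 2011), the relation between Bayes risk and Fisher information (Brown, 1971), and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Differentiating Fisher information along the heat flow is a standard technique (Villani, 2000; Payaró and Palomar, 2009; Toscani, 2014). One of our constructions borrows the idea of secret sharing (Shamir, 1979). The main new arguments are those for Theorem 2(2) and Theorem 3(3).

## 3 Data-sharing problem with heterogeneous data

As an example, consider taxi companies that estimate travel times in order to schedule drivers. Each company's travel time is a citywide level plus an offset caused by its districts and fleet. A rival's records are informative about the citywide level, but are distorted by the rival's offset. We model this situation using the three components of Tsoy and Konstantinov (2023).

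### 3.1 Market model

There are $m\ge2$ firms $F_1,\dots,F_m$ in Cournot competition. The price of the good of $F_i$ is $1-q_i-\gamma\sum_{j\ne i}q_j$, where $\gamma\in(0,1)$ measures the similarity of the goods. We assume that all firms produce positive quantities, with and without sharing. Given expected marginal costs $c_i^e$, the equilibrium expected profit of $F_i$ is then $(q_i^*)^2$, where

$$q_i^*=\frac{2-\gamma-(2+\gamma(m-2))c_i^e+\gamma\sum_{j\ne i}c_j^e}{(2-\gamma)(2+\gamma(m-1))}\tag{1}$$

(Tsoy and Konstantinov, 2023, Lemma 2).

### 3.2 Data impact model

Firm $F_i$ holds $n_i$ samples from $\mathcal N(\mu_i,I_d)$. We assume $n_1\ge\dots\ge n_m$ and write $n=\sum_i n_i$ and $t_i=1/n_i$. An action $s_i\in\mathbb R^d$ leads to the marginal cost $a+b|s_i-\mu_i|^2$, where $b>0$.

The means are $\mu_i=\mu+h_i$. The common level $\mu$ is unknown, and the *offsets* $(h_1,\dots,h_m)$ have an arbitrary known joint law. The sample means are

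$$Y_i=\mu+h_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,t_iI_d),$$

where the $\varepsilon_i$ are independent of each other and of the offsets.

Since $\mu$ is unknown, we consider *equivariant* rules, for which shifting all sample means by a vector shifts all actions by that vector. A firm acting alone then optimally chooses $s_i=Y_i$. The *gain* of $F_i$ from a rule that uses all the data is

$$g_i=\mathbb E|Y_i-\mu_i|^2-\mathbb E|s_i-\mu_i|^2 .$$

We call a rule *balanced* if $\sum_i n_is_i=\sum_i n_iY_i$. Let $\Delta=(Y_j-Y_1)_{j\ge2}$.

**Lemma 1.** *For every law of the offsets, the optimal equivariant rule is $s_i=Y_i-\mathbb E[\varepsilon_i\mid\Delta]$. It is balanced, and its gains are $g_i=\mathbb E\big|\mathbb E[\varepsilon_i\mid\Delta]\big|^2>0$.*

The proof is in Appendix A.1. Unless stated otherwise, the firms use this rule. For two firms with i.i.d. normal offsets, it is the estimator of Tsoy and Konstantinov. For homogeneous data, it is the pooled mean, with gains $g_i^0=d(1/n_i-1/n)$.

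### 3.3 Collaboration scheme

We study the universal treaty (Tsoy and Konstantinov, 2023, Appendix D.2): all data is pooled if this strictly raises every firm's expected profit. By (1), the treaty is signed if and only if

$$Kg_i>\sum_{j=1}^m g_j\quad\text{for all }i,\qquad\text{where } K=m-1+\frac2\gamma .\tag{2}$$

## 4 Data sharing between two firms

Our first result shows that the cancellation depends neither on normal offsets nor on optimal learning (see Appendix A.2).

**Theorem 1.** *Let $m=2$. For every law of the offsets, including deterministic ones, and every balanced equivariant rule with finite risk,*

$$n_1^2g_1=n_2^2g_2 .$$

*The firms share data if and only if the gains are positive and $n_1/n_2<\sqrt{2/\gamma}$. In particular, under the optimal rule the decision does not depend on the law of the offsets.*

**Discussion** Many common rules are balanced. Examples include the pooled mean and every minimizer of

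$$n_1|s_1-Y_1|^2+n_2|s_2-Y_2|^2+P(s_1-s_2),$$

for any penalty $P$, since a minimizer cannot be improved by a common shift. This covers quadratic personalization (Hanzely and Richtárik, 2020), sparse penalties, and pooling after a test of equality. A rule that is optimal for the wrong law is also balanced. Thus, two firms can disagree about the heterogeneity and about the size of the gains, and still agree on how the gains are divided.

## 5 Data sharing between many firms

With three or more firms, the law of the offsets matters. We first consider log-concave laws, such as the normal, Laplace, logistic, and uniform ones, and then turn to arbitrary laws.

### 5.1 Log-concave heterogeneity

We count point masses as log-concave, so homogeneous data is a special case. The next theorem is proved in Appendix A.3.

**Theorem 2.** *Let $n_i\ge n_j$.*

1. *If the joint law of the offsets is exchangeable and log-concave, then*
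$$\frac{n_i}{n_j}\le\frac{g_j}{g_i}\le\frac{n_i^2}{n_j^2}.$$
2. *If $d=1$ and the offsets are i.i.d. and log-concave, then*
$$\frac{g_j^0}{g_i^0}\le\frac{g_j}{g_i}\le\frac{n_i^2}{n_j^2}.$$
3. *Both bounds in part 2 are sharp. If the offsets are i.i.d. $\mathcal N(0,\sigma^2I_d)$, $m\ge3$, and $n_i>n_j$, then $g_j/g_i$ increases strictly from $g_j^0/g_i^0$ to $n_i^2/n_j^2$ as $\sigma^2$ goes from $0$ to $\infty$.*

**Discussion** In all three cases the largest firm gains the least, so (2) becomes $\sum_j g_j/g_1<K$. Part 2 then shows that *a treaty that fails with homogeneous data also fails under every scalar i.i.d. log-concave law*. For $m=2$, the two bounds in part 2 coincide, in agreement with Theorem 1.

In any dimension, part 1 shows that the treaty requires

$$\sum_j\Big(\frac{n_1}{n_j}-1\Big)<\frac2\gamma-1 .$$

The right side does not grow with $m$. In a large market, almost all firms must therefore have almost as much data as the largest one.

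### 5.2 Arbitrary heterogeneity

Without log-concavity, the gains can be divided in many more ways (see Appendix A.4).

**Theorem 3.**

1. *For every law of the offsets, the numbers $n_i\sqrt{g_i}$ are the side lengths of a possibly degenerate polygon:*
$$n_i\sqrt{g_i}\le\sum_{j\ne i}n_j\sqrt{g_j}\quad\text{for all }i.\tag{3}$$
2. *Every nonnegative vector $g$ that satisfies (3) and $\sum_i n_ig_i\le d$ is a limit of gain vectors of jointly Gaussian offsets.*
3. *Let $\ell_1\ge\dots\ge\ell_m\ge0$ satisfy $0<\ell_1\le\sum_{j\ge2}\ell_j$, with $\ell_i=\ell_j$ whenever $n_i=n_j$. Assume that $d\ge2$ or that $\ell_1=\sum_{j\ge2}\ell_j$. Then there is a sequence of laws with bounded i.i.d. offsets along which*
$$\frac{n_i\sqrt{g_i}}{n_1\sqrt{g_1}}\to\frac{\ell_i}{\ell_1}\quad\text{for all }i.$$

Part 3 is the delicate one. By Theorem 1, whatever two firms learn from comparing their data favors the smaller firm. We construct a law that suppresses such comparisons. The leading digits of each offset carry one share of a key, and the trailing digits become informative only when all $m$ shares are present.

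We can now identify the markets in which some heterogeneity leads to unanimous sharing (see Appendix A.5). Define

$$\Theta=\max\Big\{\sum_{j\ge2}n_jx_j\ :\ x_j\ge1,\ \sum_{j\ge2}x_j^2\le K-1\Big\}.$$

**Theorem 4.** *The treaty is signed under some law of the offsets if and only if $n_1<\Theta$. If $d\ge2$ or $n_1\ge n/2$, the same equivalence holds for i.i.d. offsets. Moreover,*

$$\Big(\sqrt{2/\gamma}-1\Big)n_2\ \le\ \Theta-\sum_{j\ge2}n_j\ \le\ \Big(\frac1\gamma-\frac12\Big)n_2 .$$

**Discussion** The only obstacle that survives every form of heterogeneity is *one firm holding more data than all its rivals together*, by a margin of order $n_2$.

To compare the results, let $d=1$ and $n_2=\dots=n_m$. The table gives the supremum of the ratios $x=n_1/n_2$ at which the treaty is signed. The numerical values use $\gamma=0.8$.

| | Every i.i.d. log-concave law | Homogeneous data (the best such law) | Some i.i.d. law |
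|---|---|---|---|
| Threshold | $\sqrt{\frac{K-1}{m-1}}$ | root of $x(x+m-2)=K-1$ | $\sqrt{(m-1)(K-1)}$ |
| $m=2$ | 1.58 | 1.58 | 1.58 |
| $m=3$ | 1.32 | 1.44 | 2.65 |
| $m=10$ | 1.08 | 1.15 | 9.72 |
| $m=100$ | 1.008 | 1.015 | 99.7 |

The three thresholds agree in a duopoly. As the market grows, the first two tend to one, while the third grows linearly.

## 6 Other learning problems

In this section, we replace Gaussian data with a smooth parametric model. Firm $F_i$ holds a dataset $D_i$ of $n_i$ independent samples from a density $f(\cdot,\theta_i)$, where $\theta_i=\theta+h_i$. Its cost is $a+b|s_i-\tau(\theta_i)|^2$. It acts by the posterior mean of $\tau(\theta_i)$, and $g_i$ is the reduction in its mean squared error from seeing all datasets.

We assume that the offsets are bounded, and that $\theta$ is independent of them and has a compactly supported $C^1$ density $\nu$. We also assume that $f(x,\cdot)$ is positive and $C^1$ on a neighborhood of the possible parameter values.

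Let $S_i=\sum_{x\in D_i}\nabla_\theta\log f(x,\theta_i)$ be the score. For any statistics $T_i=T_i(D_i)$ and any $C^1$ matrix function $B$, put

$$R_i=n_i\big(T_i-\tau(\theta_i)\big)-B(\theta)S_i,\qquad \zeta=\frac{\operatorname{div}(\nu B)(\theta)}{\nu(\theta)},$$

where the divergence is taken row by row. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

**Theorem 5.** *If $T_i$, $\tau(\theta_i)$, $R_i$, and $\zeta$ are square integrable, then for all $i$,*

$$n_i\sqrt{g_i}\le\sum_{j\ne i}n_j\sqrt{g_j}+\eta,\qquad \eta=(m+1)\|\zeta\|_2+\sum_j\|R_j\|_2 .$$

*In particular, $|n_1\sqrt{g_1}-n_2\sqrt{g_2}|\le\eta$ when $m=2$.*

The proof is in Appendix A.6.

**Discussion** For mean estimation in a natural exponential family, such as Bernoulli or Poisson data, take $T_i$ to be the sample mean and $B=I$. Then $R_i=0$, so $\eta$ depends on neither the dataset sizes nor the offsets.

More generally, suppose that an estimator has the usual efficient expansion $n_i(T_i-\tau(\theta_i))=B(\theta_i)S_i+o(\sqrt{n_i})$ in $L^2$. If the Fisher information is bounded and the offsets tend to zero at any rate, then $\eta=o(\sqrt n)$ for fixed $m$.

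When the firms have comparable sizes and the gains are of order $1/n$, the terms $n_i\sqrt{g_i}$ are of order $\sqrt n$. In both examples, the two-firm threshold $\sqrt{2/\gamma}$ and the necessary condition of Theorem 4 then hold asymptotically.

## 7 Conclusion

We studied how the distribution of heterogeneity affects data sharing between competitors. In a duopoly, it changes the value of sharing but not the decision. In larger markets, it can change the decision in both directions. Scalar i.i.d. log-concave heterogeneity only hinders a universal treaty, while other laws can sustain one until the largest firm outweighs all its rivals.

**Limitations and future work** The i.i.d. laws in Theorem 3 are artificial, and their gains are very small. They show that independence and symmetry alone cannot improve the criterion of Theorem 4. The correlated Gaussian laws in the same theorem give gains of the usual order $1/n$.

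Two cases remain open. We do not know whether Theorem 2(2) holds for $d\ge2$, or whether scalar i.i.d. offsets can sustain the treaty in every market with $n_1<n/2$. Finally, our results concern quadratic costs and parametric learning rates, and do not cover slower learning curves.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

An equivariant rule has the form $s_i=Y_i-\psi_i(\Delta)$, so its error is $\varepsilon_i-\psi_i(\Delta)$. The optimal $\psi_i$ is therefore $\mathbb E[\varepsilon_i\mid\Delta]$, and the formula for $g_i$ follows by orthogonality.

Let $U=\sum_in_i\varepsilon_i$. Since $\operatorname{Cov}(U,\varepsilon_j)=I_d$ for every $j$, the Gaussian vector $U$ is independent of the differences $\varepsilon_j-\varepsilon_1$. The offsets are independent of all the noise, so $U$ is independent of $\Delta$. Thus,

$$\sum_in_i\,\mathbb E[\varepsilon_i\mid\Delta]=\mathbb E[U\mid\Delta]=0,\tag{4}$$

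and the rule is balanced.

Finally, for $j\ne i$, Gaussian integration by parts gives

$$\mathbb E\big[\varepsilon_ie^{\mathrm i\langle\omega,Y_i-Y_j\rangle}\big]=\mathrm i\,t_i\,\omega\,\mathbb E\,e^{\mathrm i\langle\omega,Y_i-Y_j\rangle}.$$

The right side is nonzero for small $\omega\ne0$. Hence $\mathbb E[\varepsilon_i\mid\Delta]$ is not almost surely zero, and $g_i>0$. ∎

### A.2 Proof of Theorem 1

A balanced equivariant rule has the form $s_1=Y_1-\psi/n_1$ and $s_2=Y_2+\psi/n_2$, with $\psi=\psi(\Delta)$. Finite risk means that $\psi\in L^2$. Expanding the squares,

$$n_1^2g_1=2\mathbb E\langle n_1\varepsilon_1,\psi\rangle-\mathbb E|\psi|^2,\qquad n_2^2g_2=-2\mathbb E\langle n_2\varepsilon_2,\psi\rangle-\mathbb E|\psi|^2 .$$

The difference is $2\mathbb E\langle U,\psi\rangle$, which vanishes because $U$ is centered and independent of $\Delta$.

Criterion (2) reads $2g_1>\gamma g_2$ and $2g_2>\gamma g_1$. Adding these gives $g_1+g_2>0$, so both gains must be positive. In that case the second inequality holds because $g_2\ge g_1$, and the first is equivalent to $n_1^2/n_2^2<2/\gamma$. The last claim follows from Lemma 1. ∎

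### A.3 Proof of Theorem 2

We express the gains through Fisher information, and then move the noise levels of two firms apart, starting from a point where they are equal. In this proof, the $t_i=1/n_i$ are arbitrary positive numbers.

**Gains as Fisher information.** Let $F$ be the density of $(h_i+\varepsilon_i)_i$, and put

$$p(y)=\int F(y_1-z,\dots,y_m-z)\,dz .$$

This function is invariant under common shifts, and its restriction to $y_1=0$ is the density of $\Delta$. Integrals in $y$ below are over this slice. On shift-invariant functions we have $\nabla_1=-\sum_{j\ge2}\nabla_j$, so integration by parts applies to every $\nabla_i$.

Let $\Lambda=\operatorname{diag}(n_1I_d,\dots,n_mI_d)$. Differentiating the Gaussian kernel gives Tweedie's formulas

$$\nabla_i\log p=-n_i\mathbb E[\varepsilon_i\mid\Delta],\qquad H:=-\nabla^2\log p=\Lambda-\Lambda\operatorname{Cov}(\varepsilon\mid\Delta)\Lambda .$$

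Convolution and marginalization preserve log-concavity (Prékopa, 1973). Therefore,

$$0\preceq H\preceq\Lambda.\tag{5}$$

Write $J_i=n_i^2g_i=\mathbb E|\nabla_i\log p|^2$, and let $H_{ij}$ be the $d\times d$ blocks of $H$. We claim that

$$J_i=\mathbb E\operatorname{tr}H_{ii},\qquad \frac{\partial J_i}{\partial t_j}=-\mathbb E\|H_{ij}\|_F^2.\tag{6}$$

Every derivative of $p$, divided by $p$, is a conditional expectation of a polynomial in $\varepsilon$. Hence the derivatives of $u=\log p$ have all moments, locally uniformly in the $t_j$, which justifies the following steps. The first identity is an integration by parts. For the second, take $d=1$ and denote spatial derivatives by subscripts. The heat equation $\partial p/\partial t_j=p_{jj}/2$ gives

$$\begin{aligned}\frac{\partial}{\partial t_j}\int pu_i^2&=\int \tfrac12p_{jj}u_i^2+pu_iu_{ijj}+2p_ju_iu_{ij}\\&=\int p\big[(u_{ij}^2+u_iu_{ijj})+u_iu_{ijj}-2(u_{ij}^2+u_iu_{ijj})\big]=-\int pu_{ij}^2 .\end{aligned}$$

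For general $d$, sum this computation over pairs of coordinates.

**Two interpolations.** Relabel the firms $i,j$ as $1,2$, so that $t_1\le t_2$, and keep the other noise levels fixed. By exchangeability, $J_1=J_2$ whenever the first two noise levels are equal.

On the first path, these two levels start at their average and move apart at unit speed until they reach $t_1$ and $t_2$. Let $H'$ be the principal submatrix of $H$ for the two firms, and let $E=\operatorname{diag}(I_d,-I_d)$. By (6),

$$\frac{d}{ds}(J_1-J_2)=\mathbb E\big[\|H_{11}\|_F^2+\|H_{22}\|_F^2-2\|H_{12}\|_F^2\big]=\mathbb E\operatorname{tr}(H'\,EH'E).$$

Both $H'$ and $EH'E$ are positive semidefinite, so the derivative is nonnegative. Thus $J_1\ge J_2$, which is the upper bound in parts 1 and 2.

For the second path, fix $t_0\ge0$ and put $N_k=t_k+t_0$ for $k=1,2$. Start with both $N_k$ equal to the geometric mean of their target values, and move them by $\dot N_1=-N_1$ and $\dot N_2=N_2$. The noise levels stay between their two target values. The function $\Psi=N_2J_2-N_1J_1$ starts at zero, and (6) gives $\dot\Psi=\mathbb E M$, where

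$$M=N_1\operatorname{tr}H_{11}+N_2\operatorname{tr}H_{22}-N_1^2\|H_{11}\|_F^2-N_2^2\|H_{22}\|_F^2+2N_1N_2\|H_{12}\|_F^2 .$$

Consequently, if $M\ge0$ along the path, then

$$\frac{J_2}{J_1}\ge\frac{t_1+t_0}{t_2+t_0}.\tag{7}$$

**Part 1.** Take $t_0=0$. Let $A$ be the matrix with blocks $\sqrt{t_kt_l}\,H_{kl}$ for $k,l\in\{1,2\}$. By (5), $0\preceq A\preceq I$. Hence

$$M=\operatorname{tr}A-\operatorname{tr}(AEAE)=\operatorname{tr}\big(A\,E(I-A)E\big)\ge0 .$$

Inequality (7) now gives $g_2/g_1\ge n_1/n_2$.

**Part 2.** The case $m=2$ is Theorem 1, so let $m\ge3$ and take $t_0=1/\sum_{k\ge3}n_k$. Then

$$\frac{t_1+t_0}{t_2+t_0}=\frac{n_2(n-n_2)}{n_1(n-n_1)}=\frac{n_2^2g_2^0}{n_1^2g_1^0},\tag{8}$$

so it suffices to show that $M\ge0$ for every $y$ and all noise levels. Put

$$\alpha_k=N_kH_{kk},\qquad D=N_1N_2(H_{11}H_{22}-H_{12}^2).$$

Then $M=\alpha_1+\alpha_2-(\alpha_1-\alpha_2)^2-2D$. We will prove that

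$$D\le\min(\alpha_1,\alpha_2),\qquad|\alpha_1-\alpha_2|\le1.\tag{9}$$

Together these give $M\ge\alpha_1+\alpha_2-|\alpha_1-\alpha_2|-2\min(\alpha_1,\alpha_2)=0$.

For the first inequality, let $x=(t_1,0,-t_0,\dots,-t_0)$. By (5), $x^\top Hx\le x^\top\Lambda x=N_1$. Shift invariance gives $H\mathbf 1=0$, so we can replace $x$ with $x+t_0\mathbf 1=(N_1,t_0,0,\dots,0)$ in $x^\top Hx$. Hence

$$N_1H_{22}\ge H_{22}\,x^\top Hx=N_1^2(H_{11}H_{22}-H_{12}^2)+(N_1H_{12}+t_0H_{22})^2 .$$

Dropping the last square and multiplying by $N_2/N_1$ gives $D\le\alpha_2$. Symmetrically, $D\le\alpha_1$.

The second inequality uses independence and $d=1$. Write the density of $h_k+\varepsilon_k$ as $e^{-V_k}$. As in (5), $0\le V_k''\le n_k$. For fixed $y$, let $z$ be a random variable with density proportional to $\exp(-\sum_kV_k(y_k-z))$, and define

$$\rho_k(z)=-V_k'(y_k-z),\qquad c_{kl}=\operatorname{Cov}(\rho_k,\rho_l),\qquad w_k=\operatorname{Cov}(\rho_k,z).$$

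These moments exist because $z$ is log-concave and the $\rho_k$ are Lipschitz. Differentiating $p$ gives $H_{kl}=-c_{kl}$ for $k\ne l$. Since $H\mathbf 1=0$, we get $H_{kk}=\sum_{l\ne k}c_{kl}$. The logarithmic derivative of the density of $z$ is $-\sum_k\rho_k$, so integration by parts gives $\sum_kw_k=1$.

Both $\rho_k(z)$ and $n_kz-\rho_k(z)$ are nondecreasing. Two nondecreasing functions of one random variable have nonnegative covariance, so

$$0\le c_{kl}\le\min(n_kw_l,\ n_lw_k).$$

Using each of the two upper bounds once,

$$\alpha_1=t_1\sum_{l\ne1}c_{1l}+t_0\sum_{l\ge3}c_{1l}+t_0c_{12}\le(1-w_1)+w_1+t_0c_{12}\le1+\alpha_2 .$$

The last step holds because $t_0\le N_2$ and $c_{12}\le H_{22}$. Exchanging the two firms completes the proof of (9).

**Part 3.** For normal offsets, $p$ is the same as for homogeneous data with noise levels $t_k+\sigma^2$. By (8),

$$\frac{J_2}{J_1}=\frac{t_1+v}{t_2+v},\qquad v=\sigma^2+\Big(\sum_{k\ge3}\frac1{t_k+\sigma^2}\Big)^{-1}.$$

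As $\sigma^2$ grows, $v$ increases strictly from $t_0$ to infinity. Since $t_1<t_2$, the ratio increases strictly from the value in (8) to $1$. ∎

### A.4 Proof of Theorem 3

We use an elementary fact: nonnegative numbers, none of which exceeds the sum of the others, are the lengths of vectors in $\mathbb R^2$ that sum to zero. If one of them equals the sum of the others, the vectors can be taken in $\mathbb R$.

**Part 1.** The $i$-th term on the left of (4) has $L^2$ norm $n_i\sqrt{g_i}$. The triangle inequality gives (3).

**Part 2.** By using independent copies in each coordinate, we can assume that $d=1$. Let $Z=(\sqrt{n_i}\,\varepsilon_i)_i$, which is standard normal, and let $\mathcal V$ be the orthogonal complement of $(\sqrt{n_i})_i$. Observing $\Delta$ is equivalent to observing the projection $X$ of $(\sqrt{n_i}\,Y_i)_i$ onto $\mathcal V$.

Take an operator $0\prec A\preceq I$ on $\mathcal V$, and let $(\sqrt{n_i}\,h_i)_i$ be centered Gaussian on $\mathcal V$ with covariance $A^{-1}-I$. Then $X$ has covariance $A^{-1}$, so $\mathbb E[Z\mid X]=AX$ has covariance $A$. Extending $A$ by zero, the gains are $A_{ii}/n_i$. Singular operators $0\preceq A\preceq I$ are obtained as limits.

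Given the target $g$, choose $k_i\in\mathbb R^2$ with $|k_i|=n_i\sqrt{g_i}$ and $\sum_ik_i=0$. Put $A_{ij}=\langle k_i,k_j\rangle/\sqrt{n_in_j}$. This matrix is positive semidefinite, annihilates $(\sqrt{n_i})_i$, and has trace $\sum_in_ig_i\le1$. Hence $A\preceq I$, and $A_{ii}/n_i=g_i$.

**Part 3.** We build the law on a compact group. The following lemma transfers it to $\mathbb R^d$.

**Lemma 2.** *Let $(\lambda_i,\xi_i)$ be i.i.d. elements of $\mathbb Z_Q\times(\mathbb R/L\mathbb Z)^d$, independent of the noise. Let $\bar\Delta$ consist of the differences $\lambda_j-\lambda_1$ modulo $Q$ and $(\xi_j+\varepsilon_j)-(\xi_1+\varepsilon_1)$ modulo $L$. Then the vector with entries $\bar g_i=\mathbb E|\mathbb E[\varepsilon_i\mid\bar\Delta]|^2$ is a limit of gain vectors of bounded i.i.d. offsets in $\mathbb R^d$.*

*Proof.* Represent $\lambda_i$ in $\{0,\dots,Q-1\}$ and $\xi_i$ in $[0,L)^d$. Let $u_i$ and $v_i$ be independent and uniform on $\{1,\dots,R\}^d$ and $\{1,\dots,R\}$, respectively. Set

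$$h_i=\xi_i+Lu_i+R^2(\lambda_i+Qv_i)\,(1,0,\dots,0),$$

and let $R\to\infty$. Let $\Delta'$ list separately the differences of $\lambda_i+Qv_i$ and those of $\xi_i+\varepsilon_i+Lu_i$. Both $\Delta$ and $\bar\Delta$ are functions of $\Delta'$.

Rounding to multiples of $R^2$ recovers $\Delta'$, and hence $\bar\Delta$, from $\Delta$ with probability tending to one. Thus, the risk of any bounded predictor of $\varepsilon_i$ based on $\bar\Delta$ is matched in the limit by one based on $\Delta$. This gives $\liminf g_i\ge\bar g_i$.

Conversely, $g_i\le\mathbb E|\mathbb E[\varepsilon_i\mid\Delta']|^2$. Observing $\Delta'$ is equivalent to observing $(\bar\Delta,W+C)$. Here $W$ lists the differences of $(u_i,v_i)$, and $C$ is an integer vector of carries that depends only on $(\lambda,\xi,\varepsilon)$. A fixed integer shift changes the law of $W$ by $O(1/R)$ in total variation. By dominated convergence, the total variation distance between $(\varepsilon_i,\bar\Delta,W+C)$ and $(\varepsilon_i,\bar\Delta,W)$ tends to zero.

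If $\varepsilon_i$ is truncated to a bounded variable, the optimal predictors are bounded. The difference between the minimal mean squared errors in these two experiments then tends to zero. Truncation changes the square root of either error by at most the $L^2$ norm of the removed part, uniformly in $R$, so the same holds without truncation. Since $W$ is independent of $(\varepsilon_i,\bar\Delta)$, we obtain $\limsup g_i\le\bar g_i$. ∎

*Frequencies.* Fix a small $\delta>0$. Choose $k_1,\dots,k_m\in\mathbb Q^d$ such that $\big||k_r|-\ell_r\big|\le\delta$ for all $r$ and, for $e\in\{-1,0,1\}^m$,

$$\sum_re_rk_r=0\iff e_1=\dots=e_m.\tag{10}$$

To do so, start from vectors of lengths $\ell_r$ that sum to zero. Each nonconstant $e$ excludes a proper subspace of $\{\sum_rk_r=0\}$, and the rational points outside these finitely many subspaces are dense. Choose $L$ so that all $k_r$ lie in $(2\pi/L)\mathbb Z^d$.

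*The law.* Take distinct primes $Q_0,\dots,Q_m>P$, where $P\ge2^{m+1}$. Let $Q$ be their product, and identify $\mathbb Z_Q$ with $\prod_l\mathbb Z_{Q_l}$. Each firm independently draws the following variables.

- A *role* $r$, uniform on $\{1,\dots,m\}$.
- A *label* $\lambda=(\lambda^0,\dots,\lambda^m)$ with $\lambda^0=2^r$ and $\lambda^r=0$. Its other coordinates are independent and uniform.
- A point $\xi$ of the torus whose density, relative to the uniform probability measure, is
$$1+\tfrac12\cos\big(\langle k_r,\xi\rangle+\phi(\lambda)\big),\qquad\phi(\lambda)=2\pi\sum_{l=1}^m\frac{(\lambda^l)^2}{Q_l}.$$

The differences of the coordinates $\lambda_i^0$ show whether the roles $r_1,\dots,r_m$ are distinct. If they are, these differences also determine the roles, because a nonzero number $2^r-2^{r'}$ determines $(r,r')$ and $Q_0>2^{m+1}$. Hence, revealing the roles does not change the contribution of this event to $\bar g_i$. It can only increase the contribution of the complementary event.

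Let $\mathcal S$ consist of the roles and the label differences. Observing the differences on the torus is equivalent to observing $y_i=\xi_i+\varepsilon_i+z$, where $z$ is an independent uniform shift. Expanding the cosines and averaging over the noise and $z$, we find that the density of $y$ given $\mathcal S$ is

$$p(y)=\sum_{\substack{e\in\{-1,0,1\}^m\\ \sum_je_jk_{r_j}=0}}\chi(e)\prod_j\Big(\tfrac14e^{-t_j|k_{r_j}|^2/2}\Big)^{|e_j|}\exp\big(\mathrm i\,e_j\langle k_{r_j},y_j\rangle\big),$$

where $\chi(e)=\mathbb E\big[\exp\big(\mathrm i\sum_je_j\phi(\lambda_j)\big)\mid\mathcal S\big]$. Moreover, $p\ge2^{-m}$, since $p$ is an average of products of $m$ factors that are each at least $1/2$.

The noise is independent of $\mathcal S$, so Gaussian integration by parts gives $\mathbb E[\varepsilon_i\mid\mathcal S,y]=-t_i\nabla_ip/p$. The conditional gain is therefore $t_i^2\int|\nabla_ip|^2/p$.

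*Some role is missing.* Fix roles among which $l$ does not occur, and fix $e\ne0$. Write $\lambda_j^l=w+\delta_j$ with $\delta_1=0$. The variables $w,\delta_2,\dots,\delta_m$ are independent and uniform on $\mathbb Z_{Q_l}$. In addition, $w$ is independent of $\mathcal S$ and all other label coordinates. As a function of $w$,

$$\sum_je_j(w+\delta_j)^2=\Big(\sum_je_j\Big)w^2+2\Big(\sum_je_j\delta_j\Big)w+\text{const}.$$

If $\sum_je_j\ne0$, averaging over $w$ gives a normalized quadratic Gauss sum, so $|\chi(e)|\le Q_l^{-1/2}$. Otherwise, $e_j\ne0$ for some $j\ge2$, so $\sum_je_j\delta_j$ is uniform. In this case $\chi(e)=0$ except with probability $1/Q_l$.

In both cases, $\mathbb E|\chi(e)|^2\le1/P$. The term $e=0$ does not contribute to $\nabla_ip$, and $p\ge2^{-m}$. Hence, the event that a role is missing contributes $O(1/P)$ to $\bar g_i$, with a constant that does not depend on the primes.

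*All roles are present.* Now $r=(r_1,\dots,r_m)$ is a permutation. For each $l\ge1$, the firm with role $l$ has $\lambda^l=0$, so $\mathcal S$ determines every label. By (10), only constant vectors $e$ contribute to $p$. Thus,

$$p(y)=1+\beta_r\cos\Big(\sum_j\big(\langle k_{r_j},y_j\rangle+\phi(\lambda_j)\big)\Big),\qquad\beta_r=2\cdot4^{-m}\exp\Big(-\frac12\sum_jt_j|k_{r_j}|^2\Big).$$

The argument of the cosine is uniform modulo $2\pi$ when $y$ is uniform. Therefore,

$$\int\frac{|\nabla_ip|^2}{p}=\frac{|k_{r_i}|^2}{2\pi}\int_0^{2\pi}\frac{\beta_r^2\sin^2x}{1+\beta_r\cos x}\,dx=|k_{r_i}|^2\Big(1-\sqrt{1-\beta_r^2}\Big).$$

Combining the two cases and summing over permutations,

$$n_i^2\bar g_i=m^{-m}\sum_{r}|k_{r_i}|^2\Big(1-\sqrt{1-\beta_r^2}\Big)+O(1/P).\tag{11}$$

*Matching roles to firms.* Replace every $k_r$ with $\kappa k_r$, and $L$ with $L/\kappa$. As $\kappa\to\infty$, the weights in (11) are asymptotic to $\beta_r^2/2$. After normalization, they concentrate on the permutations that minimize $\sum_jt_j|k_{r_j}|^2$.

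By the rearrangement inequality, such a permutation assigns longer frequencies to firms with more data. More precisely, $|k_{r_i}|$ is the $j$-th largest length for some $j$ with $n_j=n_i$. Before scaling, it is therefore within $\delta$ of $\ell_j=\ell_i$.

Choose $\kappa$ large and then $P$ large. By (11), the ratio $n_i\sqrt{\bar g_i}/(n_1\sqrt{\bar g_1})$ is within $O(\delta)$ of $\ell_i/\ell_1$ for every $i$. Applying Lemma 2 and letting $\delta\to0$ completes the proof. ∎

### A.5 Proof of Theorem 4

Suppose that the treaty is signed, and put $x_i=(Kg_i/\sum_jg_j)^{1/2}$. By (2), every $x_i>1$. Since $\sum_ix_i^2=K$, the vector $(x_j)_{j\ge2}$ is feasible in the definition of $\Theta$. By (3),

$$n_1<n_1x_1\le\sum_{j\ge2}n_jx_j\le\Theta .$$

Conversely, let $n_1<\Theta$. We construct $x_i\ge1$ with $\sum_ix_i^2<K$ such that the numbers $\ell_i=n_ix_i$ are nonincreasing, are equal for firms of equal size, and satisfy $\ell_1\le\sum_{j\ge2}\ell_j$. The last inequality will be an equality when $n_1\ge n/2$.

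If $n_1\le n/2$, take all $x_i=1$. Otherwise, let $x^*$ attain $\Theta$. Every maximizer lies on the sphere $\sum_{j\ge2}x_j^2=K-1$. The midpoint of two distinct maximizers would lie strictly inside it, so $x^*$ is unique. Exchanging two coordinates now shows that $x_j^*\ge x_k^*$ whenever $n_j\ge n_k$.

Since $\sum_{j\ge2}n_j<n_1<\Theta$, an interior point $x$ of the segment from $(1,\dots,1)$ to $x^*$ satisfies $\sum_{j\ge2}n_jx_j=n_1$. By convexity, $\sum_{j\ge2}x_j^2<K-1$. Setting $x_1=1$ gives the required vector.

Gains proportional to $(x_i^2)_i$ satisfy (2). This condition is open and invariant under scaling. Therefore, Theorem 3(2) provides a Gaussian law under which the treaty is signed. If $d\ge2$ or $n_1\ge n/2$, Theorem 3(3) provides an i.i.d. one.

For the lower bound on $\Theta$, take $x_2=\sqrt{2/\gamma}$ and all other $x_j=1$. For the upper bound, note that every feasible $x$ satisfies

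$$\sum_{j\ge2}n_j(x_j-1)\le\frac{n_2}2\sum_{j\ge2}(x_j^2-1)\le\frac{n_2(K-m)}2=\Big(\frac1\gamma-\frac12\Big)n_2 .\qquad∎$$

### A.6 Proof of Theorem 5

Fix a set $A$ of firms, their data $D_A$, and the offsets. Let $\mathcal L_A(\theta)$ be the likelihood of $D_A$. The function $\nu B\mathcal L_A$ is $C^1$ and compactly supported, so its divergence integrates to zero. Since $\nabla\log\mathcal L_A=\sum_{i\in A}S_i$, averaging over the offsets gives

$$\mathbb E\Big[\zeta+\sum_{i\in A}B(\theta)S_i\ \Big|\ D_A\Big]=0.\tag{12}$$

Let $D$ denote all the data, and define $\Pi_iX=\mathbb E[X\mid D]-\mathbb E[X\mid D_i]$. This is an orthogonal projection in $L^2$. It annihilates $T_i$, and $g_i=\|\Pi_i\tau(\theta_i)\|_2^2$. By the definition of $R_i$,

$$n_i\Pi_i\tau(\theta_i)=-\Pi_i\big(B(\theta)S_i\big)-\Pi_iR_i .$$

Sum over $i$, and apply (12) to the set of all firms and to each single firm. This yields

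$$\sum_in_i\Pi_i\tau(\theta_i)=\mathbb E[\zeta\mid D]-\sum_i\mathbb E[\zeta\mid D_i]-\sum_i\Pi_iR_i .$$

The right side has $L^2$ norm at most $\eta$, and the $i$-th term on the left has norm $n_i\sqrt{g_i}$. The claim follows from the triangle inequality. ∎
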